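# THE PRICE OF CURVATURE IN CLEAN PREDICTION: SHARP APPROXIMATION FLOORS FOR DIFFUSION DENOISERS WITH A BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For data in an $r$-dimensional subspace, clean prediction needs output rank only about $r$, and a scalar shortcut gives noise and velocity prediction the same property. We determine how much of this survives on curved data. We allow any linear shortcut and any network whose remaining computation passes through a bottleneck of $R$ nats. The data lie on a bounded manifold of dimension $r$ and reach $\tau$ with a bounded packing constant. For noise level $\sigma\le\tau/\sqrt r$, the worst-case excess risk, in units of the noise variance, is
$$\Theta\big(r^4(\sigma/\tau)^4R^{-1-8/r}\big),$$
provided that $R$ exceeds $r$ by a logarithmic factor and the ambient dimension exceeds a constant multiple of $R$. We also determine the rate at larger noise and without a curvature bound. Clean prediction attains the rate in every ambient dimension, and no linear shortcut improves it. When $\sigma=\tau/\sqrt r$ and the diameter is of order $\tau$, constant error in the worst case takes capacity of order $r^2$ rather than $r$. The nonlinear output head is essential: on a manifold of dimension $O(\log D)$ in $\mathbb R^D$, at small noise, every linear head of rank $D/2$ has error $\Omega(D)$ with every linear shortcut. These results concern approximation, not training.

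## 1 INTRODUCTION

A diffusion network may be trained to output the clean signal, the noise, or a velocity. Li & He (2025) found that the first choice tolerates much narrower networks, and attributed this to the low dimension of clean data. Anonymous (2027) proves a version of this explanation for flat data. On an $r$-dimensional affine subspace, a linear head of rank $r+1$ represents the optimal clean predictor exactly. Noise and velocity predictors have an approximation floor that grows with the ambient dimension $D$, and a shortcut $c(t)x_t$ removes it.

For curved data, that paper bounds the displacement of the clean predictor from a tangent plane. It does not derive an approximation error from this bound, and it lists constraints beyond output rank as an open direction. The difficulty is that the optimal predictor averages points of the manifold. The average leaves the manifold, in a direction that depends on the ambient noise. How much capacity does it then need?

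We answer this question up to constant factors in the worst case. Curvature creates a floor for clean prediction itself, and no linear shortcut removes it. With a nonlinear head the floor is independent of $D$, but in high intrinsic dimension it decays only inversely with capacity. With a linear head it can be proportional to $D$.

**Related Work.** Anonymous (2027) and Kang et al. (2026) express the floor of a linear head as a spectral tail. The latter also treat linear input bottlenecks with arbitrary decoders. Martin et al. (2026) adapt the parameterization to the data spectrum, and Levine & Weiss (2026) study how a narrow layer limits the dimension of generated samples. These works do not give matching bounds for a nonlinear bottleneck in terms of dimension and curvature.

Score approximation on manifolds (Azangulov et al., 2024; Zhang et al., 2026) bounds the total size of a network, with exponential dependence on $r$. We leave size unrestricted and bound what must cross one layer. This is a remote source coding problem (Wolf & Ziv, 1970). Lee et al. (2015) give nonasymptotic upper bounds for it that depend on the dimension of the estimated vector, which here is $D$.

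Our upper bound uses Maurey's sampling argument (Pisier, 1981), random coding, and local entropy (Le Cam, 1973). The lower bound uses an annealed overlap estimate of the kind familiar from spiked models (Bandeira et al., 2022). The passage from codebooks to Lipschitz heads is due to Cohen et al. (2022).

**Contributions.**

- **A sharp floor.** Under packing and curvature conditions, and above a near-linear capacity threshold, we bound the error of clean prediction independently of $D$ (Theorem 1). For large $D$ we match this bound by an example that resists every linear shortcut (Theorem 2).
- **A sampling guarantee.** Under the same conditions, the continuous reverse process has KL error $O(r^2/R)$, up to a logarithm of diameter over reach (Corollary 1).
- **A separation between heads.** The guarantees for linear heads fail on curved data (Proposition 2), while those of Theorem 1 hold for a narrow layer with a Lipschitz head (Corollary 2).

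## 2 SETUP AND BOTTLENECK PREDICTORS

**Forward process and targets.** Let $x_t=a_tX+b_tG$, where $X\in\mathbb R^D$ is the clean signal and $G\sim\mathcal N(0,I_D)$ is independent of $X$. We work with
$$Y=x_t/a_t=X+\sigma G,\qquad \sigma=b_t/a_t>0.$$
Write $P_y$ for the law of $X$ given $Y=y$, and $x^\star(y)$ for its mean. Differentiation gives $\nabla x^\star(y)=\sigma^{-2}\operatorname{Cov}(P_y)$. We denote by $X'$ a draw from $P_Y$ that is conditionally independent of $X$.

**Excess risk.** The error of a clean predictor $f$ is
$$\mathcal E_\sigma(f)=\sigma^{-2}\,\mathbb E\|f(Y)-x^\star(Y)\|^2.$$
This equals the excess risk of the induced noise predictor $(y-f(y))/\sigma$. For the velocity $a_t'X+b_t'G$, the induced excess risk is $(a_t'\sigma-b_t')^2\mathcal E_\sigma(f)$. Rescaling all lengths together leaves $\mathcal E_\sigma$ unchanged.

**Capacity.** A predictor has *capacity $R$* if
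$$f(y)=By+\varphi(y),\tag{1}$$
where $B$ is any $D\times D$ matrix and $\varphi$ is a measurable map with at most $e^R$ values. This covers every network in which all paths, apart from a linear shortcut, cross a layer of $m$ numbers stored with $q$ bits each. In that case $R=mq\log2$. The computation before and after the layer is arbitrary. Conversions between targets are linear in the input and output, so they preserve (1).

Let $\mathcal A_\sigma(R)$ be the infimum of $\mathcal E_\sigma$ over (1). Let $\mathcal A^0_\sigma(R)\ge\mathcal A_\sigma(R)$ be the infimum with $B=0$, which corresponds to direct clean prediction.

## 3 CURVATURE AND APPROXIMATION FLOORS

### 3.1 A Dimension-Free Upper Bound

A set is *$h$-separated* if its distinct points are at distance at least $h$.

**Assumption 1** (Dimension and curvature)**.** *$X$ lies in a compact set $\mathcal M\subset\mathbb R^D$ of diameter at most $\Delta$. For an integer $r\ge1$ and numbers $K\ge4$, $\tau\ge0$:*

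*(i) For $p\in\mathcal M$ and $0<h\le u$, every $h$-separated subset of $\mathcal M$ within distance $u$ of $p$ has at most $(Ku/h)^r$ points.*

*(ii) Each $p\in\mathcal M$ has a linear subspace $T_p$ of dimension at most $r$ such that $\operatorname{dist}(x-p,T_p)\le\|x-p\|^2/(2\tau)$ for all $x\in\mathcal M$.*

A compact $C^1$ submanifold of dimension $r$ satisfies (i) for some $K$. For a closed submanifold with its tangent spaces, (ii) says that the reach is at least $\tau$ (Federer, 1959, Theorem 4.18). When $\tau=0$, condition (ii) is void, so intersecting unions are allowed. The distribution on $\mathcal M$ is arbitrary.

Throughout, $c,C>0$ depend only on $K$ and may change between occurrences. Define
$$\Psi_\sigma(R)=\frac{r^2}{R^{1+4/r}}\,\min\Big\{1,\ \frac{r\sigma^2}{\tau^2R^{2/r}}\Big\}^2.\tag{2}$$

**Theorem 1** (Clean prediction through a bottleneck)**.** *Under Assumption 1, if $R\ge Cr\log\big(2+(\Delta+\tau)/\sigma\big)$, then*
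$$\mathcal A^0_\sigma(R)\le C\,\Psi_\sigma(R).$$

The proof is in Appendix A. Informally, the posterior occupies a region of radius $\sigma\sqrt r$, and capacity $R$ pays for tangent planes at spacing $h=\sigma\sqrt r\,R^{-1/r}$ in that region. These planes miss the data by
$$\alpha(h)=\min\{h,\ h^2/\tau\}.$$
An average of $k$ posterior samples estimates the missing part with squared error $\alpha(h)^2/k$. Each sample costs about $\alpha(h)^2/\sigma^2$ nats. This suggests the rate $\alpha(h)^4/(\sigma^4R)$, which is exactly (2).

### 3.2 A Floor That No Linear Shortcut Removes

**Theorem 2** (Matching lower bound)**.** *There are absolute constants $c,C>0$ with the following property. Let $r\ge1$, $\sigma>0$, $\tau\ge0$, $R\ge r$, $\Delta\ge C\sigma\sqrt r$ and $D\ge CR$. There is a finitely supported distribution on the graph of a smooth map over an $r$-dimensional ball, satisfying Assumption 1 with $K=4$, for which*
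$$\mathcal A_\sigma(R)\ge c\,\Psi_\sigma(R),\qquad \int_\sigma^{2\sigma}\mathcal A_s(R)\,\frac{ds}{s}\ge c\,\Psi_\sigma(R).$$
*If also $R\ge r\log r$, the graph coordinate can instead be uniform on a union of two $r$-dimensional balls, with both bounds divided by $\log^4(2R)$.*

The proof is in Appendix B. Where both theorems apply, the worst-case floor is $\Theta(\Psi_\sigma(R))$, with or without a shortcut. For $\sigma\sqrt r\le\tau$ it is
$$\Theta\big(r^4(\sigma/\tau)^4R^{-1-8/r}\big).$$
It therefore scales with the fourth power of curvature. On curves it decays as $R^{-9}$. For $R\le e^r$ it decays only as $1/R$.

In particular, take $\sigma=\tau/\sqrt r$, $\Delta=C\tau$ and $D$ large. The worst-case floor is then $\Theta(r^2/R)$ for $Cr\log(2r)\le R\le e^r$. A clean sample can be specified to accuracy $\sigma$ with $O(r\log(2r))$ nats, but its posterior mean can require order $r^2$.

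**From approximation to sampling.** Run the reverse SDE from noise level $\sigma_1$ down to $\sigma_0>0$, starting from the exact noisy law. Let $\hat p_{\sigma_0}$ be its output law and $p_{\sigma_0}$ the true law.

**Corollary 1** (KL bound)**.** *Under Assumption 1 with $\tau>0$, let $R\ge Cr\log\big(2+(\Delta+\tau)/\sigma_0\big)$. There are clean predictors $f_\sigma$, each with at most $e^R$ values, such that*
$$\mathrm{KL}(p_{\sigma_0}\|\hat p_{\sigma_0})\le\int_{\sigma_0}^{\sigma_1}\mathcal E_\sigma(f_\sigma)\frac{d\sigma}{\sigma}\le\frac{Cr^2}{R}\Big(1+\log_+\frac\Delta\tau\Big).$$

The proof is in Appendix C. By Theorem 2, the bound on the integral has optimal order when $\Delta=C\tau$, $R\le e^r$, $D\ge CR$, and the noise range contains $[\tau/\sqrt r,\,2\tau/\sqrt r]$.

## 4 TARGETS, HEADS, AND WIDTH

Without a shortcut, noise and velocity prediction keep their ambient floor even with a nonlinear head. This is a form of Shannon's Gaussian rate–distortion bound, recorded for comparison.

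**Proposition 1** (Direct noise and velocity prediction)**.** *Under Assumption 1(i), a noise predictor with at most $e^R$ values has excess risk at least $D-2R-Cr$. For a velocity predictor, the bound is $(b_t')^2(D-2R)-Cr(a_t'\sigma-b_t')^2$.*

Theorems 1 and 2 also apply to layers of real numbers, with a logarithmic loss in the lower bound.

**Corollary 2** (Width with a Lipschitz head)**.**

*(a) Under the conditions of Theorem 1, there are $m\le CR$, a matrix $W\in\mathbb R^{m\times D}$ and a $2$-Lipschitz map $g:\mathbb R^m\to\mathbb R^D$ with $\mathcal E_\sigma\big(g(Wx^\star(\cdot))\big)\le C\Psi_\sigma(R)$.*

*(b) For the finitely supported distribution of Theorem 2, let $f(y)=By+g(\psi(y))$. Suppose that $g$ is $L$-Lipschitz and that $\psi$ is measurable with values in a ball of radius $\Lambda$ in $\mathbb R^m$. Then $\mathcal E_\sigma(f)\ge c\Psi_\sigma(R)$ whenever*
$$m\log\Big(1+\frac{CL\Lambda}{\sigma\sqrt{\Psi_\sigma(R)}}\Big)\le R.$$

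The core in (a) outputs linear functionals of $x^\star$, as it does for flat data. Only the head has changed, and this change is necessary.

**Proposition 2** (An ambient floor for linear heads)**.** *For all large $D$, there is a distribution satisfying Assumption 1 with $r=\lceil\log_2D\rceil$, $\tau=1$, $\Delta=6$ and $K=4$ such that, at $\sigma=D^{-1/2}$,*
$$\mathcal E_\sigma\big(y\mapsto By+b+H\psi(y)\big)\ge cD$$
*for all $B$, $b$, measurable $\psi$, and matrices $H$ of rank at most $D/2$.*

On the same data, Corollary 2(a) gives error $O(D^{-2}\log^2D)$ at width $O(\log^2D)$. The proofs for this section are in Appendix C.

## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** On curved data, the worst-case advantage of clean prediction over direct noise prediction requires a nonlinear head. With such a head, the ambient floor is replaced by the intrinsic floor (2), and no linear shortcut lowers its order.

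**Limitations.** The upper bounds use large codebooks and say nothing about computation or training. The lower bound concerns excess risk and its integral over noise levels, not the law of the final sample. Its example depends on $R$ and $\sigma$, and the version with a density loses a logarithmic factor. We do not treat capacities below the threshold of Theorem 1, deviations from the manifold, or bounds on derivatives beyond the second.

## AI USE STATEMENT

An AI model produced the results, proofs and text. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Prediction targets in diffusion models: Geometry, capacity, and shortcuts. Under review at ICLR, 2027.

I. Azangulov, G. Deligiannidis, and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

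A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

H. Federer. Curvature measures. *Transactions of the AMS*, 93, 1959.

G. Kang, P. Liu, B. Qian, and X. Cheng. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

J. Lee, M. Raginsky, and P. Moulin. On MMSE estimation from quantized observations in the nonasymptotic regime. arXiv:1504.06029, 2015.

I. Levine and Y. Weiss. Diffusion models, denoiser architecture and creativity. arXiv:2605.16415, 2026.

T. Li and K. He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.

S. Martin, A. Gagneux, Q. Bertrand, R. Emonet, and M. Massias. Beyond the manifold hypothesis: Hybrid spectral parameterizations for flow matching. arXiv:2609.32432, 2026.

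G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Wolf and J. Ziv. Transmission of noisy information to a noisy receiver with minimum distortion. *IEEE Transactions on Information Theory*, 16, 1970.

Z. Zhang, K. Huang, T. Zhao, M. Wang, and M. Chen. Diffusion model for manifold data: Score decomposition, curvature, and statistical complexity. arXiv:2603.20645, 2026.

## A PROOF OF THE UPPER BOUND

Rescale so that $\sigma=1$. Write $\|x\|_\Gamma=\|\Gamma^{1/2}x\|$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The function $\alpha$ is increasing, and $\alpha(\lambda u)\le\lambda^2\alpha(u)$ for $\lambda\ge1$.

We first compress the denoiser near one clean point, in terms of a weight matrix $\Gamma$. We then construct $\Gamma$ from the geometry.

### A.1 Compressing the Posterior Mean

**Lemma A.1** (Local codebook)**.** *Let $p\in\mathcal M$, let $R\ge1$ be an integer, and let $0\prec\Gamma\preceq I$ satisfy $\log\det\Gamma^{-1}\le R$. Put*
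$$A^4=\mathbb E\int\|x-p\|_\Gamma^4\,P_{p+G}(dx).$$
*There is a set $\mathcal C$ of at most $e^{CR}$ points with*
$$\mathbb E\operatorname{dist}\big(x^\star(p+G),\mathcal C\big)^2\le CA^4/R+C\Delta^2e^{-R}.$$

*Proof.* Translate so that $p=0$. Let $V(y)=\int\|x\|_\Gamma^2P_y(dx)$, so that $\|V(G)\|_2\le A^2$. Note that $\operatorname{tr}(I-\Gamma)\le\log\det\Gamma^{-1}\le R$.

**Step 1: A nearby posterior.** Given $G$, draw
$$\tilde G\sim\mathcal N\big((I-\Gamma)G,\ 2\Gamma-\Gamma^2\big).\tag{3}$$
Then $\tilde G$ is standard Gaussian. Moreover $G-\tilde G=\sqrt2\,\Gamma^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $G+\tilde G$. The posteriors form an exponential family, so
$$\mathcal J:=\mathrm{KL}(P_G\|P_{\tilde G})+\mathrm{KL}(P_{\tilde G}\|P_G)=\langle G-\tilde G,\ x^\star(G)-x^\star(\tilde G)\rangle=\sqrt2\,\langle\xi,u\rangle,$$
where $u=\Gamma^{1/2}\big(x^\star(G)-x^\star(\tilde G)\big)$.

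With $G+\tilde G$ fixed, $u$ is an odd function of $\xi$ with Jacobian
$$\nabla u=2^{-1/2}\,\Gamma^{1/2}\big(\operatorname{Cov}P_G+\operatorname{Cov}P_{\tilde G}\big)\Gamma^{1/2}\succeq0.$$
Its trace $\theta$ is at most $(V(G)+V(\tilde G))/\sqrt2$, so $\|\theta\|_2\le\sqrt2A^2$. The Gaussian Poincaré inequality gives $\mathbb E\|u\|^2\le\mathbb E\|\nabla u\|_F^2\le\mathbb E\theta^2$. Gaussian integration by parts gives
$$\mathbb E(\langle\xi,u\rangle-\theta)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big((\nabla u)^2\big)\le2\,\mathbb E\theta^2.$$
Hence
$$\|\mathcal J\|_2\le2(1+\sqrt2)A^2\le5A^2.\tag{4}$$

**Step 2: Two random procedures.** We describe a reference procedure, which does not see $G$, and an informed procedure, which does. The *cost* of a stage is the conditional KL divergence of the informed choice from the reference choice.

1. The reference draws $\tilde G\sim\mathcal N(0,I)$. The informed procedure uses (3). Since $\Gamma\preceq2\Gamma-\Gamma^2\preceq I$, the cost is at most $\frac12\|(I-\Gamma)G\|^2+R/2$.

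2. The reference draws $k$ uniformly from $\{0,\dots,\lceil e^R\rceil\}$. The informed procedure takes $k=\min\{\lfloor R/\mathcal J\rfloor,\lceil e^R\rceil\}$. The cost is at most $2R$.

3. The reference draws $X_1,\dots,X_k$ independently from $P_{\tilde G}$. The informed procedure draws them from $P_G$. The cost is at most $k\mathcal J\le R$. Both let $\bar X$ be the average, with $\bar X=x^\star(\tilde G)$ if $k=0$.

4. The reference draws $\delta$ uniformly from $\{\Delta e^{-j}:j=0,\dots,R\}$. The informed procedure forms $w=x^\star(G)-\bar X$, which has norm at most $\Delta$. It takes the least such $\delta$ with $\delta\ge\|w\|_\Gamma$. The cost is at most $R$.

5. The reference draws $N\sim\mathcal N\big(0,\frac{\delta^2}R(\Gamma^{-1}-I)\big)$. The informed procedure draws $N\sim\mathcal N\big((I-\Gamma)w,\frac{\delta^2}R(I-\Gamma)\big)$. In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, the cost is
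$$\frac12\sum_i(\gamma_i-1-\log\gamma_i)+\frac R{2\delta^2}\sum_i\gamma_i(1-\gamma_i)w_i^2\le R.$$

Both procedures output $\bar X+N$. Call the output laws $\pi$ and $Q_G$. By Gaussian concentration, $\|(I-\Gamma)G\|\le(1+\sqrt2)\sqrt R$ with probability at least $1-e^{-R}$. On this event, the chain rule and data processing give $\mathrm{KL}(Q_G\|\pi)\le9R$.

**Step 3: Error of the informed procedure.** Averaging over $N$,
$$\mathbb E_N\|w-N\|^2=\|\Gamma w\|^2+\frac{\delta^2}{R}\operatorname{tr}(I-\Gamma)\le2\delta^2\le C\|w\|_\Gamma^2+2\Delta^2e^{-2R}.$$
If $k\ge1$, then $\mathbb E[\|w\|_\Gamma^2\mid G,\tilde G]\le V(G)/k$ and $1/k\le2\mathcal J/R+e^{-R}$. If $k=0$, then $\mathcal J>R$ and $\|w\|_\Gamma^2\le2(V(G)+V(\tilde G))$. In both cases,
$$\mathbb E[\|w\|_\Gamma^2\mid G,\tilde G]\le2\big(V(G)+V(\tilde G)\big)\mathcal J/R+\Delta^2e^{-R}.$$
By (4) and Cauchy–Schwarz, the right side has mean at most $20A^4/R+\Delta^2e^{-R}$. Lemma D.1 completes the proof. □

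**Proposition 3** (From local displacement to approximation error)**.** *Suppose Assumption 1(i) holds, $n\ge1$ is an integer, and $\omega$ is continuous. Suppose each $p\in\mathcal M$ has a matrix $0\prec\Gamma_p\preceq I$ with*
$$\log\det\Gamma_p^{-1}\le rn,\qquad \|x-p\|_{\Gamma_p}\le\omega(\|x-p\|)\quad\text{for all }x\in\mathcal M.$$
*Then, for a constant $C_0$ depending only on $K$,*
$$\mathcal A^0_1(C_0rn)\le\frac{C\,\mathbb E\,\omega(\|X'-X\|)^4}{rn}+C(\Delta^2+\Delta^6)e^{-n}.$$

*Proof.* A maximal $\Delta e^{-n}$-separated set gives a partition of $\mathcal M$ into at most $(Ke^n)^r$ cells of diameter at most $2\Delta e^{-n}$. Let
$$F(x)=\mathbb E\int\omega(\|x'-x\|)^4P_{x+G}(dx').$$
In each cell of positive probability, choose a point $p$ at which $F$ is at most its conditional mean over the cell. Let $p(X)$ be the point chosen in the cell of $X$. It is independent of $G$, and $\mathbb EF(p(X))\le\mathbb E\,\omega(\|X'-X\|)^4$.

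Take the union of the codebooks of Lemma A.1 at these points, with $R=rn$. It has at most $e^{C_0rn}$ elements. Since $0\preceq\nabla x^\star\preceq\Delta^2I$,
$$\|x^\star(X+G)-x^\star(p(X)+G)\|\le2\Delta^3e^{-n}.$$
The predictor that rounds $x^\star(y)$ to the nearest codeword therefore has the stated error. □

### A.2 Constructing the Weights

**Lemma A.2** (Tangent planes at all scales)**.** *Under Assumption 1, let $p\in\mathcal M$, let $J\ge0$ be an integer, and put $a=\alpha(\sqrt r\,2^{-J/r})$. There is $0\prec\Gamma\preceq I$ with*
$$\log\det\Gamma^{-1}\le Cr\big(2^J+\log(2+\tau)\big),\qquad \|x-p\|_\Gamma\le Ca\big(1+\|x-p\|/\sqrt r\big)^4\quad\text{for all }x\in\mathcal M.$$

*Proof.* For $k\ge1$, the part of $\mathcal M$ within distance $u$ of $p$ is covered by at most $k$ balls of radius $Kuk^{-1/r}$ centered in $\mathcal M$. Indeed, if this radius is at least $u$, use the center $p$. Otherwise use a maximal separated set and condition (i).

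For $0\le i\le j\le J$, choose such a cover with $u=2^i\sqrt r$ and $k=2^{j-i}$. Its radius is at most $K4^i\sqrt r\,2^{-j/r}$. Let $L_j$ be spanned by $T_p$ and by $q-p$ and $T_q$ for all centers $q$ in covers whose second index is at most $j$. These spaces are nested, and
$$\dim L_j\le r+(r+1)2^{j+2}\le9r2^j.$$

Fix $x\in\mathcal M$, and let $i\ge0$ be the least integer with $\|x-p\|\le2^i\sqrt r$. For each $j\le J$, some point $q$ with $q-p\in L_j$ and $T_q\subset L_j$ lies within $K4^i\sqrt r\,2^{-j/r}$ of $x$. For $i\le j$ this follows from the cover, and for $i>j$ we may take $q=p$. By condition (ii),
$$\operatorname{dist}(x-p,L_j)\le\alpha(\|x-q\|)\le K^2\,16^i\,4^{J-j}a.\tag{5}$$

Set $L_{J+1}=\mathbb R^D$. Let $\Gamma$ have eigenvalue $a^2/r\le1$ on $L_0$, and eigenvalue $32^{-(J-j)}$ on $L_{j+1}\cap L_j^\perp$ for $0\le j\le J$. By (5),
$$\|x-p\|_\Gamma^2\le4^ia^2+K^4\,256^i a^2\sum_{j=0}^J2^{-(J-j)}.$$
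Since $2^i\le2(1+\|x-p\|/\sqrt r)$, this proves the norm bound. Finally, $\sqrt r/a\le4^J(1+\tau)$, so
$$\log\det\Gamma^{-1}\le18r\log\big(4^J(1+\tau)\big)+\sum_{j<J}9r2^{j+1}(J-j)\log32\le Cr\big(2^J+\log(2+\tau)\big).\qquad\square$$

*Proof of Theorem 1.* Let $n=\lfloor R/(C_0r)\rfloor$. By hypothesis, $n$ is at least a large multiple of $\log(2+\Delta+\tau)$. Choose the largest $J$ for which the determinant bound of Lemma A.2 is at most $rn$. Then $2^J\ge cR/r$. Since $r^{1/r}\le2$, we have $a\le C\alpha(h)$ for $h=\sqrt r\,R^{-1/r}$.

Apply Proposition 3 with $\omega(u)=Ca(1+u/\sqrt r)^4$. Lemma D.2 gives $\mathbb E\,\omega(\|X'-X\|)^4\le Ca^4$, so
$$\mathcal A^0_1(R)\le C\Psi_1(R)+C(1+\Delta)^6e^{-n}.$$
Because $R^{1/r}\le Cn$, we have $\alpha(h)\ge c\sqrt r/(n^2(1+\tau))$. Thus $\Psi_1(R)\ge cn^{-9}(1+\tau)^{-4}$, and the lower bound on $n$ makes the second term at most $C\Psi_1(R)$. □

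## B PROOF OF THE LOWER BOUND

The example has a wrinkled region and a flat region. In the wrinkled region, the denoiser responds weakly to the noise in $d\gg R$ directions, and a core with $e^R$ values cannot reproduce this response. Comparing the two regions under the same noise cancels the shortcut.

*Proof of Theorem 2.* Rescale so that $\sigma=1$. We choose large absolute constants $C_1,C_2,C_3$ in this order. The constants $C$ in Steps 1–4 do not depend on $C_3$.

**Step 1: Construction.** Put
$$d=\lceil C_3R\rceil,\qquad h_0=e^{-9}\sqrt r\,d^{-1/r},\qquad A=\alpha(h_0)/C_1.$$
Then $A^2\le r\le d/32$. Let $\mathbb B\subset\mathbb R^r$ be the ball of radius $\sqrt r$ about the origin. Let $\mu$ be uniform on a maximal $h_0$-separated set $\{z_1,\dots,z_N\}\subset\mathbb B$. Comparing volumes gives $e^{9r}d\le N\le(3e^9)^rd$. In particular,
$$\mu\{z':\|z'-z\|<h_0\}\le e^{-9r}/d\qquad\text{for }z\in\operatorname{supp}\mu.\tag{6}$$

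Let $\beta(z)$ be a fixed smooth function of $\|z\|^2$, supported in the open unit ball, with $\beta(0)=1$. For independent $\zeta_j\sim\mathcal N(0,I_d)$, define
$$\nu(z)=\frac A{\sqrt d}\sum_j\beta\big(2(z-z_j)/h_0\big)\,\zeta_j.$$
We use three properties of this random map.

(a) It vanishes outside $2\mathbb B$.

(b) On $\operatorname{supp}\mu$, its coordinates are independent centered Gaussian fields with covariance $(A^2/d)\kappa$. Here $\kappa(z,z)=1$, $0\le\kappa\le1$, and $\kappa(z,z')\le1/d$ when $\|z-z'\|\ge h_0$.

(c) With probability at least $0.99$, for every $z$ and every unit vector $u$,
$$\|\nu(z)\|\le C_1A,\qquad\|\partial_u\nu(z)\|\le1,\qquad\|\partial_u^2\nu(z)\|\le1/\tau.$$

Property (c) holds because the bumps have disjoint supports and $\mathbb E\max_j\|\zeta_j\|\le\sqrt d+\sqrt{2\log N}\le C\sqrt d$.

Fix $z_*\in\mathbb R^r$ of length $C_2\sqrt r$, and draw $Z_0\sim\mu$. Let $Z$ equal $Z_0$ or $Z_0+z_*$ with equal probabilities, and set
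$$X=(Z,\nu(Z),0)\in\mathbb R^r\times\mathbb R^d\times\mathbb R^{D-r-d}.$$
Let $\mathcal M$ be the graph of $\nu$ over $(C_2+1)\mathbb B$. On event (c), its diameter is at most $C\sqrt r$, and Taylor's theorem gives Assumption 1(ii). An $h$-separated subset projects to an $h/\sqrt2$-separated subset of $\mathbb R^r$. A ball of radius $u\ge h$ therefore contains at most $(1+2\sqrt2u/h)^r\le(4u/h)^r$ of its points, which is Assumption 1(i).

Fix a noise level $s\in[1,2]$ and write
$$Y=(T,\ \nu(Z)+sG_1,\ sG_2),\qquad T=Z+sG_0.$$
Let $m(Y)=\mathbb E[\nu(Z)\mid Y]$ be the middle block of $x^\star(Y)$, and let $m_0(Y)=\mathbb E[\nu(Z)\mid T]$. The symbol $\mathbb E$ holds $\nu$ fixed, and $\mathbb E_\nu$ averages over $\nu$.

**Step 2: The middle block has little energy.** Let $Z'$ be a conditionally independent copy of $Z$ given $T$. The law of $(Z,Z')$ does not depend on $\nu$. Call the pair *close* if both points lie in $\mathbb B$ and $\|Z-Z'\|<h_0$. Let $\gamma_s$ be the density of $sG_0$. By Bayes' formula and (6),
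$$\Pr(\text{close})\le\frac{e^{-9r}}d\int\sup_{z\in\mathbb B}\gamma_s(t-z)\,dt\le\frac{e^{-8r}}d.\tag{7}$$
For the last inequality, $\|t-z\|^2\ge\|t\|^2/2-r$ bounds the integral by $(2e)^{r/2}\le e^r$.

For standard Gaussians $g,g'$ with correlation $\kappa$, and for $|\lambda|\le1/4$,
$$\mathbb Ee^{\lambda gg'}=\big[(1-\lambda(1+\kappa))(1+\lambda(1-\kappa))\big]^{-1/2}\le e^{\lambda\kappa+2\lambda^2}.$$
Taking $\lambda=\pm8A^2/d$ gives, for $z,z'\in\operatorname{supp}\mu$,
$$\mathbb E_\nu\cosh\big(8\langle\nu(z),\nu(z')\rangle\big)\le e^{128A^4/d}\cosh\big(8A^2\kappa(z,z')\big).$$
Use $\cosh x\le1+x^2e^{|x|}$. The last factor is at most $1+64A^4e^{8r}$ for close pairs, and at most $1+128A^4/d$ for the others. If either point lies in $\mathbb B+z_*$, the inner product vanishes by (a). With (7), this gives
$$\mathbb E_\nu\mathbb E\cosh\big(8\langle\nu(Z),\nu(Z')\rangle\big)\le e^{320A^4/d}.$$
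Apply Lemma D.4 conditionally on $T$, followed by Jensen's inequality, to obtain
$$\mathbb E_\nu\mathbb E\|m-m_0\|^2\le1280A^4/d.$$
By (b) and (7), we also have $\mathbb E_\nu\mathbb E\|m_0\|^2=\mathbb E_\nu\mathbb E\langle\nu(Z),\nu(Z')\rangle\le2A^2/d$. The variable $\int\|\nu\|^2d\mu$ has mean $A^2$ and variance at most $2A^4/d$.

By the Markov and Chebyshev inequalities, with probability at least $0.9$ over $\nu$, event (c) holds and
$$\mathbb E\|m-m_0\|^2\le\frac{CA^4}d,\qquad\mathbb E\|m\|^2\le\frac{CA^2r}d,\qquad\int\|\nu\|^2d\mu\ge\frac{A^2}2.\tag{8}$$
Fix such a $\nu$ for Steps 3 and 4.

**Step 3: The two regions have different posterior variances.** Let $V(y)=\operatorname{tr}\operatorname{Cov}(\nu(Z)\mid Y=y)$. Let $V_1$ and $V_0$ be the means of $V(Y)$ given $Z\in\mathbb B$ and given $Z\notin\mathbb B$. By (8), for large $C_3$,
$$V_1+V_0=2\mathbb E\|\nu(Z)\|^2-2\mathbb E\|m\|^2\ge3A^2/8.$$
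Thresholding $T$ along $z_*$ identifies the region of $Z$ with error probability at most $q=\exp(-(C_2/2-1)^2/8)$. A posterior draw $Z''$ given $Y$ has the same joint law with $Y$ as $Z$ does. Hence $Z$ and $Z''$ lie in different regions with probability at most $2q$. It follows that
$$V_0\le\mathbb E\big[\|\nu(Z'')\|^2\mid Z\notin\mathbb B\big]\le4qC_1^2A^2\le A^2/16$$
for large $C_2$. Therefore $V_1-V_0\ge A^2/4$.

**Step 4: Cancelling the shortcut.** Let $Y^1$ and $Y^0$ be the observations for $Z=Z_0$ and $Z=Z_0+z_*$, with the same $Z_0$ and the same noise. Put
$$w=(m-m_0)(Y^1)-(m-m_0)(Y^0).$$
By (8), $\|w\|_2\le CA^2/\sqrt d$. The function $m_0$ does not depend on $G_1$, and the divergence of $m$ in $G_1$ is $V/s$. Gaussian integration by parts gives
$$\mathbb E\langle G_1,w\rangle=(V_1-V_0)/s\ge A^2/8.\tag{9}$$

Let $f(y)=By+\varphi(y)$ have capacity $R$. Let $u$ be the middle block of $(x^\star-f)(Y^1)-(x^\star-f)(Y^0)$, so that $\|u\|_2\le4\sqrt{\mathcal E_s(f)}$. The difference $Y^1-Y^0=(-z_*,\nu(Z_0),0)$ contains no noise. Thus, once $(Z_0,G_0,G_2)$ is fixed, $w-u$ is a constant plus the middle block of $\varphi(Y^1)-\varphi(Y^0)$. It takes at most $e^{2R}$ values. By (9) and Lemma D.3,
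$$A^2/8\le\sqrt d\,\|u\|_2+2\sqrt R\,\big(\|w\|_2+\|u\|_2\big).$$
For large $C_3$, we have $2\sqrt R\,\|w\|_2\le A^2/16$ and $2\sqrt R\le\sqrt d$. Hence $\|u\|_2\ge A^2/(32\sqrt d)$, and
$$\mathcal A_s(R)\ge2^{-14}A^4/d.\tag{10}$$

**Step 5: Choosing one map.** Since $h_0\ge c\sqrt r\,R^{-1/r}$, the right side of (10) is at least $c\Psi_1(R)$. For each $s\in[1,2]$, both (c) and (10) hold with probability at least $0.9$. By Fubini's theorem and Markov's inequality, some $\nu$ satisfies them at $s=1$ and on at least half of $[1,2]$. This proves both bounds.

**Step 6: A latent density.** Suppose also that $R\ge r\log r$. Let $\mu$ be uniform on $\mathbb B$, so that (6) still holds. Put
$$\ell=h_0/\sqrt{2\log d},\qquad A=\alpha(\ell)/C_1,\qquad\nu=Ad^{-1/2}\chi g.$$
Here $g$ has $d$ independent centered Gaussian coordinates with covariance $\exp(-\|z-z'\|^2/(2\ell^2))$. The smooth radial cutoff $\chi$ equals $1$ on $\mathbb B$ and vanishes outside $2\mathbb B$. Its directional derivatives of order $k\le2$ are bounded by $Cr^{-k/2}$. Properties (a) and (b) are immediate.

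For (c), fix $k\le2$ and consider the Gaussian process $\ell^k\langle v,\partial_u^kg(z)\rangle$, indexed by $z\in2\mathbb B$ and unit vectors $u\in\mathbb R^r$, $v\in\mathbb R^d$. Mixed directional derivatives of order $j\le3$ of a coordinate of $g$ have variance at most $15\ell^{-2j}$. The process therefore has bounded variance, and its increments have standard deviation at most
$$C\big(\|z-z'\|/\ell+\|u-u'\|+\|v-v'\|\big).$$
Dudley's entropy bound makes its expected supremum at most $C\sqrt{d+r\log(\sqrt r/\ell)}$. This is at most $C\sqrt d$, because
$$r\log(\sqrt r/\ell)\le9r+\log d+r\log d,\qquad r\log d=r\log r+r\log(d/r)\le2d.$$
Markov's inequality and the product rule give (c).

The argument leading to (10) used only (6), properties (a)–(c), and $A^2\le r$, so it applies unchanged. Since $\alpha(\ell)\ge\alpha(h_0)/(2\log d)$, the bounds lose a factor of at most $C\log^4(2R)$. □

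## C PROOFS FOR SAMPLING, TARGETS, AND HEADS

*Proof of Corollary 1.* At each noise level, round $x^\star$ to a codebook. For a fixed codebook, the error is continuous in $\sigma$ by dominated convergence. By compactness, we may take the codebooks piecewise constant in $\sigma$, at the price of a factor of two in the bounds below.

The learned and true reverse drifts then differ by a bounded function. In the time variable $\sigma^2$, the difference is $(f_\sigma-x^\star)/\sigma^2$. By Girsanov's theorem, the KL divergence between the path laws is $\int\mathcal E_\sigma(f_\sigma)\,d\sigma/\sigma$. Data processing gives the first inequality.

For $\sigma\le\Delta/\sqrt r$, use Theorem 1 and $\Psi_\sigma(R)\le(r^2/R)\min\{1,(\sigma\sqrt r/\tau)^4\}$. This range contributes at most $C(r^2/R)(1+\log_+(\Delta/\tau))$.

For larger $\sigma$, rescale and apply Proposition 3 with $\Gamma_p=I$, $\omega\equiv\Delta/\sigma$ and $n=\lfloor R/(C_0r)\rfloor$. This range contributes at most $Cr^2/R+C(1+\Delta/\sigma_0)^6e^{-n}$. By the hypothesis on $R$, the last term is at most $Ce^{-n/2}\le Cr/R$. □

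*Proof of Proposition 1.* Given $X$, the predictor $\varphi(Y)$ is a function of $G$ with at most $e^R$ values. By Lemma D.3,
$$\mathbb E\|G-\varphi\|^2\ge D-2\sqrt{2R}\,\|\varphi\|_2+\|\varphi\|_2^2\ge D-2R.$$
The Bayes risk is $\sigma^{-2}\mathbb E\|X-x^\star\|^2$, which is at most $Cr$ by Lemma D.2. For velocity with $b_t'\ne0$, apply the same argument to $(\varphi-a_t'X)/b_t'$. The Bayes risk is then multiplied by $(a_t'\sigma-b_t')^2$. The case $b_t'=0$ is trivial. □

*Proof of Corollary 2.* (a) Let $\varphi$ be the predictor of Theorem 1, and let $W$ have independent $\mathcal N(0,1/m)$ entries, with $m$ a large multiple of $R$. By the Johnson–Lindenstrauss lemma, with probability at least $3/4$, $W$ shrinks no distance between codewords by more than a factor of two. By Markov's inequality, with probability at least $1/2$,
$$\mathbb E\|W(x^\star-\varphi)\|^2\le2\,\mathbb E\|x^\star-\varphi\|^2.$$
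Fix $W$ with both properties. Kirszbraun's theorem extends the inverse of $W$ on the codebook to a $2$-Lipschitz map $g$. The claim follows from
$$\|g(Wx^\star)-x^\star\|\le2\|W(x^\star-\varphi)\|+\|\varphi-x^\star\|.$$

(b) Round $\psi$ to an $\eta$-net of the ball with at most $(1+2\Lambda/\eta)^m$ points. This changes $\sqrt{\mathcal E_\sigma(f)}$ by at most $L\eta/\sigma$. Take $\eta$ to be a small multiple of $\sigma\sqrt{\Psi_\sigma(R)}/L$ and apply Theorem 2. □

*Proof of Proposition 2.* Let $N=D-r$. A maximal $1$-separated subset of the ball of radius $2$ in $\mathbb R^r$ has at least $2^r\ge N$ points. Choose $N$ of them and put
$$\nu(z)=c_0\sum_{j=1}^N\beta\big(2(z-z_j)\big)e_j\in\mathbb R^N,$$
where $e_j$ are the coordinate vectors. For a small absolute $c_0$, the graph over the ball satisfies Assumption 1 with the stated parameters, as in Appendix B. Let $X$ be uniform on the points $(z_j,c_0e_j)$.

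The covariance $\Sigma$ of $X$ has the principal block $(c_0^2/N)(I-\mathbf 1\mathbf 1^\top/N)$. By interlacing, at least $N-1$ eigenvalues of $\Sigma$ are at least $c_0^2\sigma^2$.

Let $\Pi$ project onto the orthogonal complement of the range of $H$. Then $\Pi f(Y)$ is affine in $Y$, so the formula for the best affine estimator gives
$$\sigma^{-2}\mathbb E\|f(Y)-X\|^2\ge\operatorname{tr}\big(\Pi\,\Sigma(\Sigma+\sigma^2I)^{-1}\big)\ge\frac{c_0^2}{1+c_0^2}\big(N-1-D/2\big).$$
Nearest-point decoding fails with probability at most $De^{-D/8}$. Hence $\sigma^{-2}\mathbb E\|x^\star-X\|^2\le36D^2e^{-D/8}$. Subtracting this Bayes risk proves the claim. □

## D USEFUL LEMMAS

These lemmas are standard in substance. We prove the forms used above.

**Lemma D.1** (Random codebook)**.** *Let $F(G)$ take values in a set of diameter at most $\Delta$, and let $R\ge1$. Suppose that $\mathrm{KL}(Q_G\|\pi)\le R$ outside an event of probability $q$. Put $\epsilon(G)=\int\|z-F(G)\|^2Q_G(dz)$. Then some set $\mathcal C$ of at most $e^{4R}$ points satisfies*
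$$\mathbb E\operatorname{dist}(F(G),\mathcal C)^2\le2\,\mathbb E\epsilon(G)+\Delta^2(q+e^{-R}).$$

*Proof.* The closed ball $S$ about $F(G)$ of squared radius $2\epsilon(G)$ has $Q_G(S)\ge1/2$. Data processing gives $\mathrm{KL}(Q_G\|\pi)\ge Q_G(S)\log(1/\pi(S))-\log2$. Thus $\pi(S)\ge e^{-2R}/4$ outside the exceptional event.

Draw $\lceil4Re^{2R}\rceil$ independent points from $\pi$. They all miss such a ball with probability at most $e^{-R}$. Add one value of $F$, so that the distance never exceeds $\Delta$. The bound holds on average over the draws, and hence for some draw. □

**Lemma D.2** (Posterior localization)**.** *Under Assumption 1(i), $\mathbb E\|X'-X\|^{16}\le C(\sigma^2r)^8$. In particular, $\mathbb E\|X-x^\star(Y)\|^2\le C\sigma^2r$.*

*Proof.* Take $\sigma=1$ and $u^2\ge Cr$. Let $\hat X$ be the nearest point to $Y$ in a maximal $u$-separated subset of $\mathcal M$. Given $X$, choose a point $p$ of this subset within $u$ of $X$. A point $q$ at distance $\delta\ge2u$ from $X$ can be selected only if
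$$\frac{\langle G,q-p\rangle}{\|q-p\|}\ge\frac{\delta^2-u^2}{2(\delta+u)}\ge\frac\delta4.$$
Summing over dyadic shells,
$$\Pr(\|\hat X-X\|>2u)\le\sum_{i\ge1}(K2^{i+1})^re^{-4^iu^2/32}\le Ce^{-u^2/16}.$$
The pairs $(X,Y)$ and $(X',Y)$ have the same law, so $\Pr(\|X'-X\|>4u)\le2Ce^{-u^2/16}$. Integrate this tail. For the last claim, use $\mathbb E\|X-x^\star\|^2=\frac12\mathbb E\|X'-X\|^2$. □

**Lemma D.3** (Correlation of a finite code with noise)**.** *Let $G$ be standard Gaussian and independent of $\Omega$. If $U(G,\Omega)$ is square-integrable and takes at most $e^R$ values for each fixed $\Omega$, then $\mathbb E\langle G,U\rangle\le\sqrt{2R}\,\|U\|_2$.*

*Proof.* Fix $\Omega$. For a level set $S$ of $U$, put $\lambda=\mathbb E[G\mid S]$. Jensen's inequality gives $e^{\|\lambda\|^2}\le e^{\|\lambda\|^2/2}/\Pr(S)$, so $\|\lambda\|^2\le2\log(1/\Pr(S))$. The entropy of $U$ is at most $R$, and averaging gives $\mathbb E\|\mathbb E[G\mid U,\Omega]\|^2\le2R$. Apply Cauchy–Schwarz. □

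**Lemma D.4** (Energy of a posterior mean)**.** *Let $U$ be a bounded random vector, $U'$ an independent copy, and $G$ an independent standard Gaussian. For $s>0$,*
$$\mathbb E\big\|\mathbb E[U\mid U+sG]-\mathbb EU\big\|^2\le s^2\log\mathbb E\cosh\big(8\langle U,U'\rangle/s^2\big).$$

*Proof.* Take $s=1$. Put $\bar U=U-\mathbb EU$, $Y=\bar U+G$ and $m=\mathbb E[\bar U\mid Y]$, so that $\mathbb E\|m\|^2=\mathbb E\langle\bar U,m\rangle$. Let $L(y,u)=e^{\langle y,u\rangle-\|u\|^2/2}$, and let $\mathbb E'$ average over an independent copy $\bar U'$. Jensen's inequality under the posterior gives
$$\langle\bar U,m\rangle\le\log\mathbb E'\big[e^{\langle\bar U,\bar U'\rangle}L(Y,\bar U')\big]-\log\mathbb E'L(Y,\bar U').$$
The mean of the last logarithm is the KL divergence of $Y$ from $G$, which is nonnegative. Also $\mathbb E_GL(\bar U+G,\bar U')=e^{\langle\bar U,\bar U'\rangle}$. A second use of Jensen's inequality gives
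$$\mathbb E\|m\|^2\le\log\mathbb Ee^{2\langle\bar U,\bar U'\rangle}.$$
For independent copies $U_1,\dots,U_4$, put $S=\langle U_1-U_3,U_2-U_4\rangle$. This variable is symmetric, and $\mathbb E[S\mid U_1,U_2]=\langle\bar U_1,\bar U_2\rangle$. Hence $\mathbb Ee^{2\langle\bar U,\bar U'\rangle}\le\mathbb E\cosh(2S)$. Since $S$ is a signed sum of four inner products, convexity bounds this by $\mathbb E\cosh(8\langle U,U'\rangle)$. □
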